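# On the Generalization Error of the Meta Gibbs Algorithm: A Counterexample and a Short Proof of the Corrected Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Bu, Tetali, Aminian, Rodrigues and Wornell [1] equates the meta generalization error of the meta Gibbs algorithm with a symmetrized KL information divided by the inverse temperature. We show that this statement is false, so it has no proof at full strength. In a binary example its two sides are $-1$ and $+1$. The information term is instead the generalization error on the *training* tasks. We prove this by taking one expectation of one pointwise identity, for arbitrary priors, unbounded losses and dependent samples. We then identify the missing term, characterize the error on a new task exactly, and bound the missing term sharply for bounded losses.

## I. Introduction

A meta learner sees $m$ tasks with $n$ samples each. It extracts a shared parameter $U$, which is then judged on a new task from the same environment [2]. Bu et al. study the algorithm that draws $U$ and the task parameters $W_{1:m}$ from one Gibbs distribution at inverse temperature $\gamma$. Their main result [1, Theorem 1] asserts that the expected meta generalization error satisfies

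$$
\overline{\mathrm{gen}}\overset{?}{=}\frac{\mathbb E_{P_\tau}[I_{\mathrm{SKL}}(U,W_{1:m};D_{1:m})]}{\gamma},\tag{1}
$$

where $D_{1:m}$ are the training datasets and $P_\tau$ is the law of a task.

Our aim was a simpler proof of (1). That aim cannot be met, because (1) fails under the definitions of [1]. A training task and a new task have the same law, but only the new task is independent of $U$. The proof in [1] substitutes one for the other.

This paper makes the following contributions:

- We give a short, self-contained proof of the corrected identity, with a necessary and sufficient condition for (1) (Theorem 1).
- We disprove (1) for every $m$, $n$ and $\gamma>0$. No functional of $\gamma$ and the joint law of the data and parameters can replace its right side (Theorem 2).
- We express the error exactly through information measures, two of which involve the prior (Theorem 3).
- For losses in $[0,1]$, we show that (1) holds up to an additive $\gamma/(4m)$, and that the constant is optimal (Theorem 4).

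## II. Preliminaries

All spaces are standard Borel, logarithms are natural, and $\gamma>0$. The mutual information and the lautum information [3] are

$$
I(X;Y)=D_{\mathrm{KL}}(P_{X,Y}\|P_X\otimes P_Y),\qquad L(X;Y)=D_{\mathrm{KL}}(P_X\otimes P_Y\|P_{X,Y}).
$$

Their sum is the symmetrized KL information $I_{\mathrm{SKL}}(X;Y)\in[0,\infty]$. The conditional version $I_{\mathrm{SKL}}(X;Y|Z)$ is computed given $Z=z$ and then averaged over $z$.

Let $\pi$ be a $\sigma$-finite prior and $f$ an energy with values in $[0,\infty)$. The $(\gamma,\pi,f)$-Gibbs distribution is

$$
P_{Y|X}(\mathrm dy|x)=\frac{e^{-\gamma f(y,x)}}{V(x)}\,\pi(\mathrm dy).
$$

Normalizing constants such as $V(x)$ are always assumed finite and positive.

**Lemma 1.** *Let $P_{Y|X}$ be $(\gamma,\pi,f)$-Gibbs with $\mathbb E f(Y,X)<\infty$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Then, as an equality in $[0,\infty]$,*

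$$
I_{\mathrm{SKL}}(X;Y)=\gamma\big(\mathbb E f(Y,X')-\mathbb E f(Y,X)\big).
$$

This identity is due to Aminian et al. [4]. We prove it from the definitions in Appendix A.

## III. Background and Related Work

**Exact Identities for the Gibbs Algorithm:** The proof of Lemma 1 in [4], [5], repeated in [1], cancels the expected logarithms of the output density, the prior and the partition function. Perlaza et al. [6] extend the identity to $\sigma$-finite priors, and Perlaza and Zou [7] give a form that compares pairs of posteriors. Earlier, Wang, Lei and Fienberg [8] used a ghost sample to cancel expected normalizing constants in a related identity.

Our proof streamlines these ideas. We form a log odds ratio, in which all the unwanted terms cancel before any expectation is taken. None of them then has to be integrable.

**Bounds for the Gibbs Algorithm:** Single-task bounds of order $\gamma/n$ appear in [9], [10], [5]. Our proof of Theorem 4 uses the self-bounding argument of [10], [5], together with Pinsker's inequality as in [5, Corollary 2].

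**Meta Learning:** Splitting the error into an environment part and a within-task part is standard; see [11], [12]. Rothfuss et al. [13] use the log partition function of the base-learner as an energy for the meta-learner. Theorem 3 combines these two ideas with Lemma 1. We know of no earlier counterexample to (1).

## IV. Meta Generalization Error of the Meta Gibbs Algorithm

### A. Problem Formulation

We use the model of [1] with shorter notation. The tasks $M_1,\dots,M_m$ are i.i.d. with law $P_\tau$. Independently of the others, task $M_i$ produces a dataset $D_i=(Z_{i1},\dots,Z_{in})$, whose entries may be dependent. For a loss $\ell\ge0$, a dataset $s=(z_1,\dots,z_n)$ and a task $t$, put

$$
L_E(u,w,s)=\frac1n\sum_{j=1}^n\ell(u,w,z_j),\qquad L_P(u,w,t)=\mathbb E[L_E(u,w,D_1)\mid M_1=t].
$$

The meta Gibbs algorithm draws $(U,W_{1:m})$ from

$$
P(\mathrm du,\mathrm dw_{1:m}|D_{1:m})\propto\exp\Big(-\frac\gamma m\sum_{i=1}^mL_E(u,w_i,D_i)\Big)\,\pi(\mathrm du,\mathrm dw_{1:m}).\tag{2}
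$$

The model requires (2) to induce a single base-learner that acts on each task separately. Unless stated otherwise, we therefore take $\pi=\pi(\mathrm du)\prod_i\pi(\mathrm dw_i|u)$. The base-learner is then

$$
K(\mathrm dw|u,s)=\frac{e^{-(\gamma/m)L_E(u,w,s)}}{v(u,s)}\,\pi(\mathrm dw|u).\tag{3}
$$

The test pair $(T,D_T)$ is a copy of $(M_1,D_1)$ independent of all the training variables, and $W_T\sim K(\cdot|U,D_T)$. We distinguish three expected risks:

$$
\widehat L=\frac1m\sum_i\mathbb E L_E(U,W_i,D_i),\qquad
\bar L=\frac1m\sum_i\mathbb E L_P(U,W_i,M_i),\qquad
L_\tau=\mathbb E L_P(U,W_T,T).
$$

They measure the loss on the training data, on fresh data from the training tasks, and on fresh data from a new task. We assume $\widehat L<\infty$. The expected meta generalization error of [1] is

$$
\overline{\mathrm{gen}}=L_\tau-\widehat L .
$$

In (1), the information is computed for fixed tasks and then averaged, as in the example of [1, Sec. IV-C]. The numerator of (1) is thus

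$$
J=I_{\mathrm{SKL}}(U,W_{1:m};D_{1:m}\mid M_{1:m}).
$$

### B. Characterization of Expected Meta Generalization Error

Let $r(u,t,s)=\int L_P(u,w,t)\,K(\mathrm dw|u,s)$ be the population risk of the base-learner. The corrected form of (1) is the following; it is proved in Appendix A.

**Theorem 1.** *For the algorithm (2) with any prior, factorized or not,*

$$
\bar L-\widehat L=\frac J\gamma .\tag{4}
$$

*Hence, with the base-learner (3), equation (1) holds if and only if $L_\tau=\bar L$. If $J<\infty$, then*

$$
\overline{\mathrm{gen}}=\frac J\gamma+\Delta,\qquad \Delta=\mathbb E\,r(U,T,D_T)-\mathbb E\,r(U,M_1,D_1).\tag{5}
$$

In particular, (1) is valid when $U$ is independent of $(M_1,D_1)$. It is also valid when $r(u,t,s)$ is the sum of an integrable function of $u$ and an integrable function of $(t,s)$.

**Remark 1 (Where $\Delta$ is lost).** The last display of [1, Appendix A] makes two substitutions. First, it writes $P_{W_i|U}$ as the average of $P_{W_i|U,D_i}$ over $P_{D_i}$, although the correct mixing law is $P_{D_i|U}$. Second, it replaces $M_i$ by $T$, although $U$ depends on $M_i$. The example of Theorem 2 below breaks the first step, and that of Theorem 4 breaks the second.

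The next result, proved in Appendix B, shows that $\Delta$ can be any real number.

**Theorem 2.** *Fix $m,n\ge1$ and $\gamma>0$. Let $u,w,z\in\{-1,1\}$, and let the environment consist of one task with i.i.d. uniform samples. For $c\in\mathbb R$, take the non-negative loss and the product prior*

$$
\ell_c(u,w,z)=2+|c|-uz-uwz+cw,\qquad \pi_c(u,w_{1:m})\propto\prod_{i=1}^me^{\gamma cw_i/m}.
$$

*Then the joint law of $(D_{1:m},U,W_{1:m},D_T,W_T)$ does not depend on $c$, whereas*

$$
\overline{\mathrm{gen}}=\frac J\gamma-c\rho
$$

*for a constant $\rho>0$ that does not depend on $c$. Thus (1) fails for every $c\ne0$.*

**Remark 2 (A check by hand).** Take $m=n=1$, $\gamma=\frac12\log3$ and $c=8$. Then $U$ and $UW$ are copies of the sample $Z$, flipped independently with probability $1/4$. Hence $\mathbb E[UZ]=\mathbb E[UWZ]=1/2$ and $\mathbb EW=1/4$, while $\mathbb EW_T=0$. This gives

$$
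\widehat L=11,\qquad \bar L=12,\qquad L_\tau=10 .
$$

The left side of (1) is $-1$ and the right side is $+1$.

The failure does not depend on how (1) is read. With a one-task environment, conditioning on the tasks changes nothing. With $m=1$, the inverse temperatures $\gamma$ and $\gamma/m$ coincide. The example also contradicts the final formula of [1, Theorem 2], which writes the same error as a sum of non-negative terms.

By Theorem 2, an exact formula must involve the prior or the loss explicitly. Define the training risk of the base-learner and its divergence from the prior by

$$
q(u,s)=\int L_E(u,w,s)\,K(\mathrm dw|u,s),\qquad \kappa(u,s)=D_{\mathrm{KL}}\big(K(\cdot|u,s)\,\|\,\pi(\cdot|u)\big).
$$

**Theorem 3.** *Let each $\pi(\cdot|u)$ be a probability measure. Suppose that $q$ and $\kappa$ have finite means at both $(U,D_1)$ and $(U,D_T)$, as they do for bounded losses. Then*

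$$
\gamma\,\overline{\mathrm{gen}}=I_{\mathrm{SKL}}(U;D_{1:m})+m\,I_{\mathrm{SKL}}(W_T;D_T|U,T)+m\big(\mathbb E\kappa(U,D_1)-\mathbb E\kappa(U,D_T)\big).
$$

The proof is in Appendix C. The first term is not conditioned on the tasks, so it includes overfitting to the choice of training tasks. Only the last term can be negative.

### C. Example: Mean Estimation

The correction already matters in the example of [1, Sec. IV-C]. There, task $i$ has mean $\mu_i\sim\mathcal N(0,\sigma_\tau^2I_d)$ and i.i.d. samples with covariance $\sigma_Z^2I_d$. The prior is flat, and

$$
\ell(u,w,z)=\alpha\|z-w\|^2+(1-\alpha)\|u-w\|^2 .
$$

For $0<\alpha<1$, Appendix D shows that

$$
\overline{\mathrm{gen}}=\underbrace{\frac{2\alpha^2d\sigma_Z^2}{n}+\frac{2\alpha(1-\alpha)d\sigma_Z^2}{mn}}_{J/\gamma}+\underbrace{\frac{2\alpha(1-\alpha)d\sigma_\tau^2}{m}}_{\Delta}.\tag{6}
$$

The value reported in [1] consists of the first two terms. The third grows with the diversity of the tasks and does not vanish as $n\to\infty$.

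## V. Distribution-free Upper Bound

For bounded losses, (1) remains true approximately. The following result is proved in Appendix E.

**Theorem 4.** *Suppose that $\ell\in[0,1]$.*

1. *We have $\big|\overline{\mathrm{gen}}-J/\gamma\big|\le\gamma/(4m)$.*
2. *If the samples are i.i.d. within each task, then $J/\gamma\le\gamma/(4mn)$, and so*
$$
-\frac{\gamma}{4m}\le\overline{\mathrm{gen}}\le\frac\gamma{4m}+\frac\gamma{4mn}.
$$
3. *There is an instance with a uniform prior and i.i.d. samples in which, for all $m,n,\gamma$, we have $J=0$, while $\overline{\mathrm{gen}}$ is positive, does not depend on $n$, and satisfies*
$$
\overline{\mathrm{gen}}\ge\frac\gamma{4m}-\frac{\gamma^3}{16m^2}.
$$

**Remark 3.** Letting $m\to\infty$ in part 3 shows that the constant $1/4$ in part 1 is optimal. Letting $n\to\infty$ shows that the rate $\mathcal O(\gamma/(mn))$ stated in [1, Theorem 3] fails on new tasks. By part 2, that rate does hold for $\bar L-\widehat L$ when the loss is bounded.

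## VI. Conclusion and Future Works

Theorem 1 of [1] is false as stated. Its right side equals the generalization error on the training tasks, and this fact has a proof of a few lines. The error on a new task contains the further term $\Delta$, which can have either sign and can be the dominant term. It remains to find the analogue of Theorem 3 when the meta parameter and the task parameters are trained on separate data.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $p=\mathrm dP_Y/\mathrm d\pi$, which is positive and finite $\pi$-a.e. The information density is $\imath(x,y)=-\gamma f(y,x)-\log V(x)-\log p(y)$. Functions of a single variable cancel from the following alternating sum, so almost surely

$$
\imath(X,Y)+\imath(X',Y')-\imath(X',Y)-\imath(X,Y')=\gamma\big[f(Y,X')+f(Y',X)-f(Y,X)-f(Y',X')\big].
$$

Taking expectations gives $2I(X;Y)+2L(X;Y)=2\gamma\big(\mathbb Ef(Y,X')-\mathbb Ef(Y,X)\big)$.

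Termwise integration is valid because each signed summand has an integrable negative part. On the left, each is the integrand of a KL divergence, whose negative part has mean at most $\sup_{t>0}t\log(1/t)=1/e$. On the right, $f\ge0$ and $\mathbb Ef(Y,X)<\infty$. ∎

*Proof of Theorem 1.* Condition on $M_{1:m}$. Apply Lemma 1 with $X=D_{1:m}$, $Y=(U,W_{1:m})$ and $f(Y,X)=\frac1m\sum_iL_E(U,W_i,D_i)$. Integrating out the fresh data $X'$ turns $f(Y,X')$ into $\frac1m\sum_iL_P(U,W_i,M_i)$. Averaging over the tasks gives (4).

Since $\overline{\mathrm{gen}}=L_\tau-\widehat L$ and $\widehat L<\infty$, equation (1) is equivalent to $L_\tau=\bar L$. Finally, (3) and the symmetry among tasks give $L_\tau=\mathbb E\,r(U,T,D_T)$ and $\bar L=\mathbb E\,r(U,M_1,D_1)$. This proves (5). ∎

### B. Proof of Theorem 2

Let $\bar Z_i$ and $\bar Z_T$ be the sample means of $D_i$ and $D_T$, and let $\bar Z=\frac1m\sum_i\bar Z_i$. The prior cancels the term $cw$ of the loss, so (2) and (3) become

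$$
P(u,w_{1:m}|D_{1:m})\propto\exp\Big(\gamma u\bar Z+\frac\gamma m\sum_iuw_i\bar Z_i\Big),\qquad K(w|u,D_T)\propto\exp\Big(\frac\gamma m uw\bar Z_T\Big).
$$

Neither depends on $c$, which proves the first claim.

Given the training data, the signs $U,UW_1,\dots,UW_m$ are independent. The mean of $U$ is $\tanh(\gamma\bar Z)$ and that of $UW_i$ is $\tanh(\gamma\bar Z_i/m)$. Since $W_i=U\cdot UW_i$,

$$
\mathbb EW_i=\rho:=\mathbb E\big[\tanh(\gamma\bar Z)\tanh(\gamma\bar Z_1/m)\big].
$$

The variable $R=\sum_{i\ge2}\bar Z_i$ is symmetric and independent of $\bar Z_1$. Hence $h(x)=\mathbb E\tanh(\gamma(x+R)/m)$ is odd and strictly increasing. As $\Pr(\bar Z_1\ne0)>0$, it follows that

$$
\rho=\mathbb E\big[h(\bar Z_1)\tanh(\gamma\bar Z_1/m)\big]>0 .
$$

On the test task, $\bar Z_T$ is symmetric and independent of $U$. Therefore $\mathbb EW_T=\mathbb E[U\tanh(\gamma\bar Z_T/m)]=0$.

The population risk is $L_P(u,w,t)=2+|c|+cw$, so $\Delta=L_\tau-\bar L=-c\rho$. Equation (5) completes the proof. ∎

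### C. Proof of Theorem 3

Put $F=-(m/\gamma)\log v$, which is non-negative because $v\le1$. Integrating the logarithm of the density in (3) against $K$ gives $\gamma F=\gamma q+m\kappa$.

Integrating $w_{1:m}$ out of (2) shows that $P_{U|D_{1:m}}$ is Gibbs with inverse temperature $\gamma$ and energy $\frac1m\sum_iF(u,D_i)$. By Lemma 1, symmetry, and $\mathbb Eq(U,D_1)=\widehat L$,

$$
\begin{aligned}
I_{\mathrm{SKL}}(U;D_{1:m})&=\gamma\big(\mathbb EF(U,D_T)-\mathbb EF(U,D_1)\big)\\
&=\gamma\big(\mathbb Eq(U,D_T)-\widehat L\big)+m\big(\mathbb E\kappa(U,D_T)-\mathbb E\kappa(U,D_1)\big).
\end{aligned}
$$

Given $(U,T)$, the dataset $D_T$ has the law prescribed by $T$, and (3) is Gibbs with inverse temperature $\gamma/m$. Lemma 1 now gives

$$
m\,I_{\mathrm{SKL}}(W_T;D_T|U,T)=\gamma\big(L_\tau-\mathbb Eq(U,D_T)\big).
$$

Adding the two identities proves the theorem. ∎

### D. Example: Mean Estimation

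Use the sample-mean notation of Appendix B. For every $x\in\mathbb R^d$,

$$
\alpha\|x-w\|^2+(1-\alpha)\|u-w\|^2=\|w-\alpha x-(1-\alpha)u\|^2+\alpha(1-\alpha)\|u-x\|^2.\tag{7}
$$

Taking $x=\bar Z_i$ shows that

$$
W_i\,|\,U,D_i\sim\mathcal N\Big(\alpha\bar Z_i+(1-\alpha)U,\ \frac m{2\gamma}I_d\Big),\qquad U\,|\,D_{1:m}\sim\mathcal N\Big(\bar Z,\ \frac{I_d}{2\gamma\alpha(1-\alpha)}\Big).
$$

In $\bar L-\widehat L$, only the cross term $-2\alpha\langle w,z\rangle$ of the loss contributes. By (4),

$$
\frac J\gamma=2\alpha\,\mathbb E\langle W_1,\bar Z_1-\mu_1\rangle=2\alpha\Big(\alpha+\frac{1-\alpha}m\Big)\frac{d\sigma_Z^2}n .
$$

Next take $x=\mu$ in (7). For a task with mean $\mu$ and a dataset with sample mean $\bar z$, this gives

$$
r=\alpha^2\|\bar z-\mu\|^2+\alpha(1-\alpha)\|u-\mu\|^2+\frac{md}{2\gamma}+\alpha d\sigma_Z^2 .
$$

Only the term $-2\alpha(1-\alpha)\langle u,\mu\rangle$ couples $u$ to the task. Since $\mathbb E\langle U,\mu_T\rangle=0$ and $\mathbb E\langle U,\mu_1\rangle=d\sigma_\tau^2/m$, we obtain $\Delta=2\alpha(1-\alpha)d\sigma_\tau^2/m$. This proves (6). ∎

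### E. Proof of Theorem 4

Let $P_{Y|X}$ be Gibbs with inverse temperature $\beta$ and energy in $[0,1]$. Write $\delta=\sup_A|P_{X,Y}(A)-(P_X\otimes P_Y)(A)|$. The means of any $[0,1]$-valued function under these two laws differ by at most $\delta$.

Pinsker's inequality states that $D_{\mathrm{KL}}(P\|Q)\ge2\sup_A|P(A)-Q(A)|^2$. Applying it in both directions and then using Lemma 1 gives $4\delta^2\le I_{\mathrm{SKL}}(X;Y)\le\beta\delta$. Hence $\delta\le\beta/4$, and

$$
|\mathbb Eg(Y,X')-\mathbb Eg(Y,X)|\le\beta/4\qquad\text{whenever }0\le g\le1.\tag{8}
$$

We apply (8) twice with $Y=(U,W_{1:m})$. Each time, the terms of (2) that do not involve $X$ are absorbed into the prior.

*Part 1.* Condition on $D_{2:m}$ and take $X=(M_1,D_1)$. The energy is $L_E(u,w_1,D_1)$ and $\beta=\gamma/m$. The test pair $(T,D_T)$ serves as $X'$. Choosing $g=r$ and averaging over $D_{2:m}$ gives $|\Delta|\le\gamma/(4m)$.

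*Part 2.* Condition on the tasks and on all samples except $X=Z_{ij}$. The energy is $\ell(u,w_i,Z_{ij})$ and $\beta=\gamma/(mn)$. Take $g$ to be this energy, and average over the conditioning and over $i,j$. This gives $\bar L-\widehat L\le\gamma/(4mn)$, and the claim follows from (4) and part 1.

*Part 3.* Let each task $M_i$ be a uniform sign, and let all its samples equal $M_i$. Take a uniform prior on $u\in\{-1,1\}$, a one-point space for $w$, and $\ell=(1-uz)/2$. Given the tasks, the data are deterministic, so $J=0$.

Put $\bar M=\frac1m\sum_iM_i$. Then $\mathbb E[U|D_{1:m}]=\tanh(\gamma\bar M/2)$ and $L_\tau=1/2$, so

$$
\overline{\mathrm{gen}}=\tfrac12\,\mathbb E\big[\bar M\tanh(\gamma\bar M/2)\big].
$$

This is positive and does not depend on $n$. The lower bound follows from $x\tanh x\ge x^2-x^4/3$, together with $\mathbb E\bar M^2=1/m$ and $\mathbb E\bar M^4=(3m-2)/m^3\le3/m^2$. ∎
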